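# Tight Limits for Surrogate Scoring Rules with Anonymous Peer Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant truth serum of Liu and Chen scores predictions without ground truth. It gives each task to three of $N$ heterogeneous agents and ignores which peer cast which vote. Its error bound has a term $1/N$ that does not shrink as tasks are added. *How far can this term be reduced?* We answer this for all mechanisms that see peers only through anonymous binary votes. As in their model, the prior is known and non-uniform, signals are conditionally independent, and each peer uses one strategy on all tasks.

Suppose each task goes to $k\ge3$ random agents and the peers' average informativeness is at least $\kappa$ in absolute value. For fixed $k$ and $\kappa$ and unlimited tasks, the smallest worst-case gap between an agent's best response and his belief is $\Theta(N^{-(2\lfloor k/2\rfloor-1)})$. So $1/N$ is optimal for three agents per task, a fourth agent gives $N^{-3}$, and a fifth does not improve the order. For $k=N-1$ we find the exact exponent: the gap is $e^{-(\pi+o(1))\kappa N}$ when $1/N\ll\kappa\ll1$. Finally, if such a mechanism makes truthful signal reporting exactly dominant with finitely many tasks, it pays as much for always lying as for telling the truth.

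## 1 INTRODUCTION

Forecasts and labels are often bought for questions whose answers the buyer will never learn. Liu and Chen [2018a] proposed to imitate a proper scoring rule in this situation. Their *surrogate scoring rules* (SSR) remove the bias from a noisy copy of the ground truth with known error rates. Their *dominant truth serum* (DTS) uses a random peer's vote as the noisy copy, and learns its error rates from how often two and three peers agree.

DTS keeps no record of individual peers. It needs only the number of votes for each answer on each task, so it can run on secret ballots or published label counts. This economy has a cost. The peers on a task are drawn without replacement from a heterogeneous crowd, so the matching equations hold only approximately. With $N$ agents and $K$ tasks, the error bound is $O(1/N+\sqrt{\log K/K})$. We ask:

*Is the $1/N$ term a defect of DTS, or a limit on every mechanism that uses anonymous votes?*

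We measure a mechanism by its *distortion*, the worst-case distance between an agent's best response and his posterior. Let each task go to $k$ agents, where $3\le k\le N-1$, and put $m=\lfloor k/2\rfloor$. Fix a known non-uniform prior and a lower bound $\kappa>0$ on the peers' average informativeness. Our main result (Theorem 3.1 and Corollary 4.5) is that the optimal distortion lies between

$$(ck/N)^{2m-1}\quad\text{and}\quad(Ck/N)^{2m-1},$$

where $c,C>0$ depend only on $\kappa$ and the prior. The lower bound allows any number of tasks and any payment rule. The upper bound comes from a higher-order SSR, which has the form of the original rule when $k=3$.

For fixed $k$ we also determine how well the peers' votes reveal their average error rates (Proposition 4.6). From $k=4$ on, scores can be more accurate than any such estimate of those rates.

| Agents per task | 3 | 4 | 5 | 6 | 7 |
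|---|---|---|---|---|---|
| Optimal distortion | $N^{-1}$ | $N^{-3}$ | $N^{-3}$ | $N^{-5}$ | $N^{-5}$ |
| Optimal error in the error rates | $N^{-1}$ | $N^{-2}$ | $N^{-2}$ | $N^{-3}$ | $N^{-3}$ |

For $k=N-1$, with $\kappa N\to\infty$ and $\kappa$ bounded away from 1, the optimal distortion is $\exp(-(1+o(1))NI(\kappa))$ for an explicit $I(\kappa)\ge\pi\kappa$ (Theorem 5.1). For small $\kappa$ this exponent is linear in $\kappa$, whereas the error exponent of a majority vote is quadratic. Lastly, for signal elicitation with finitely many tasks, exact dominance against all peer strategies forces a tie between the truth and its reverse (Theorem 6.1).

Section 2 gives the model. Sections 3 and 4 prove the matching bounds. Section 5 treats large panels, Section 6 treats signal elicitation, and Section 7 concludes. The remaining proofs are in the Appendix.

### 1.1 Related work

The closest work is [Liu and Chen, 2018a], which builds on the unbiased losses of Natarajan et al. [2013] and was developed further in [Liu and Chen, 2018b; Liu et al., 2020]. Theorem 5.3 of [Liu and Chen, 2018b] finds that matching equations beyond the third add no information. That statement concerns the approximation in which peers are drawn with replacement. In a finite crowd, we show that the fourth equation gains two powers of $N$. We know of no earlier improvement of the $1/N$ term for anonymous votes, and of no lower bound on it.

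Kong [2020] obtained dominant truthfulness with finitely many tasks through the DMI mechanism, under which relabeling one's signals ties with the truth. Kong [2026] and Aznag et al. [2026] study how many tasks such mechanisms need. Our lower bounds hold for every number of tasks. Kong and Schoenebeck [2018] elicit posteriors at equilibrium from peers' raw predictions. Zheng et al. [2021] show that indistinguishable information structures obstruct elicitation, and Lemma 3.2 is a quantitative instance of their principle.

Statistically, a vote count is drawn from a mixture of two subsampled Poisson binomial laws. The model is identifiable from three votes if peers are identical [Teicher, 1963], or if informative peers are tracked by name [Allman et al., 2009]. We have neither condition.

We borrow several tools:

- power-sum descriptions of Poisson binomial laws [Daskalakis and Papadimitriou, 2015];
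- projection of empirical moments onto a model [Wu and Yang, 2020];
- Hermite's differentiation argument for Padé approximants of the exponential;
- Zolotarev's rational functions [Akhiezer, 1990], and a theorem of Cartan [1928];
- evaluation of generating functions at complex points, as in trace reconstruction [De et al., 2017; Nazarov and Peres, 2017].

## 2 OUR MODEL

### 2.1 Model of information

Tasks are independent. Each has a ground truth $y\in\{0,1\}$ with known prior $\mathcal P_0,\mathcal P_1\in(0,1)$, where $\mathcal P_0\ne\mathcal P_1$. Agents receive binary signals that are independent given $y$. An agent's error rates are the same on all tasks and are unknown to the designer.

Fix an agent $i$, with signal $s_i$ and posterior $p_i=\Pr[y=1\mid s_i]$. He has $n=N-1$ peers, each of whom applies one reporting strategy independently to all tasks. As in DTS, a peer's report becomes a binary *vote*, by a Bernoulli draw if the report is a prediction.

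Let $x_j^y$ be the probability that peer $j$ votes 1 given $y$. We call $\theta=(x^0,x^1)\in[0,1]^{2n}$ a *crowd*, and write

$$\mu_y=\frac1n\sum_jx_j^y,\qquad d=\mu_1-\mu_0,\qquad\Theta_\kappa=\{\theta:|d|\ge\kappa\},\quad0<\kappa<1.$$

A random peer's vote $z$ has error rates $e_{0,z}=\mu_0$ and $e_{1,z}=1-\mu_1$. Thus $d=1-e_{0,z}-e_{1,z}$, and $\Theta_\kappa$ is the informative region of DTS. It includes crowds in which most peers lie.

### 2.2 Model of elicitation with anonymous votes

Each task goes to an independent, uniformly random set of $k$ agents, where $3\le k\le n$. Agent $i$ does not see which peers were drawn. We condition on which tasks he receives. There are then $L\ge1$ *own tasks*, with $k-1$ random peers each, and $K$ *outside tasks*, with $k$ random peers each. The *tally* $T$ of a task is the number of peers who vote 1 on it.

**Definition 2.1.** A mechanism is *anonymous* if agent $i$'s payment is a possibly randomized function of his own reports and the $K+L$ tallies.

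DTS is anonymous with $k=3$, since a randomly ordered list of votes can be simulated from its tally.

**Definition 2.2.** A mechanism for prediction elicitation has *distortion at most $\varepsilon$* if, for every $\theta\in\Theta_\kappa$ and all error rates of agent $i$, a best response exists and every best response reports within $\varepsilon$ of $p_i$ on each own task. Let $\varepsilon^*(n,k,\kappa)$ be the infimum of such $\varepsilon$ over all $K$, $L$ and anonymous mechanisms.

Rescaling the payments does not change the distortion.

### 2.3 Generating functions

Write $f_x(w)=\prod_j(1+x_jw)$, $f_y=f_{x^y}$ and $G=\mathcal P_0f_0+\mathcal P_1f_1$. Primes and hats mark the same objects for crowds $\theta'$ and $\hat\theta$. For a tally of $r$ peers, let

$$U_{r,T}(w)=\sum_{l=0}^r\binom nl\frac{\binom Tl}{\binom rl}w^l.$$

Given $y$, the mean of $\binom Tl/\binom rl$ is the probability that $l$ distinct random peers all vote 1. Hence

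$$\mathbb E[U_{r,T}\mid y]\equiv f_y\pmod{w^{r+1}}.\tag{1}$$

The law of $T$ and the mean of $U_{r,T}$ determine each other linearly.

In Sections 3 and 4, all series are taken modulo $w^{k+1}$. Write $h_l=[w^l]h$ for the coefficient of $w^l$, and set

$$\|h\|_t=\sum_{l\le k}|h_l|t^l,\qquad m=\lfloor k/2\rfloor,\qquad\rho=\frac k{2n}.$$

These norms are submultiplicative. So for $h_0=0$,

$$\|e^h-1\|\le\|h\|e^{\|h\|},\qquad\|e^h-1-h\|\le\|h\|^2e^{\|h\|},$$

and $\|\log(1+h)-h\|\le\|h\|^2$ when $\|h\|\le1/2$.

Call $h$ *tame* if $h_0=0$ and $|h_l|\le n/l$ for all $l\ge1$. Since $[w^l]\log f_x=(-1)^{l-1}\sum_jx_j^l/l$, both $\log f_x$ and $\log(f_x/f_{x'})$ are tame. A tame series satisfies

$$\|h\|_\rho\le k,\qquad\|h\|_1\le nk,\qquad\|h-h_1w\|_t\le nt^2\quad(t\le1/2).\tag{2}$$

In Sections 3 and 4, the constants $c,C>0$ depend only on $\kappa$ and the prior, and may change between lines.

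## 3 A LOWER BOUND FOR ANONYMOUS MECHANISMS

**Theorem 3.1.** *For all $3\le k\le n$, we have $\varepsilon^*(n,k,\kappa)\ge(ck/n)^{2m-1}$.*

The idea is to move noise from the agent to his peers without changing anything the mechanism sees.

**Lemma 3.2.** *Suppose $\theta,\theta'\in\Theta_\kappa$ and $\lambda\in(0,1)$ satisfy*

$$G'\equiv G\pmod{w^{k+1}},\qquad f'_y\equiv(1-\lambda)f_y+\lambda G\pmod{w^k}\quad(y=0,1).$$

*Then $\varepsilon^*(n,k,\kappa)\ge\lambda/4$.*

*Proof.* In the first world, the crowd is $\theta'$ and $s_i=y$. In the second, the crowd is $\theta$, and $s_i$ equals $y$ with probability $1-\lambda$ and is otherwise a fresh draw from the prior. In both, $\Pr[s_i=b]=\mathcal P_b$.

By (1), outside tallies have the same law in both worlds. On an own task, $\mathbb E[U_{k-1,T}\mid s_i=b]$ equals $f'_b$ in the first world and $(1-\lambda)f_b+\lambda G$ in the second, modulo $w^k$. So the agent's signals and all the tallies have the same joint law, and he has the same best responses.

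His posteriors after $s_i=b$ differ by $\lambda\mathcal P_{1-b}$, which is at least $\lambda/2$ for some $b$. Any report is at least $\lambda/4$ away from one of the two. □

The difficulty is that $(1-\lambda)f_y+\lambda G$ describes correlated votes, and it must be imitated by independent voters. The next lemma says how much freedom they have.

**Lemma 3.3.** *Let $J\subseteq[0,1]$ be a closed interval of positive length, and let $\gamma=|J|/32$. There is $x\in J^n$ such that, whenever $\alpha_0=0$ and $|\alpha_l|\le\gamma^kn$ for all $l$, some $x'\in J^n$ has $f_{x'}\equiv f_xe^\alpha\pmod{w^{k+1}}$.*

*Proof of Theorem 3.1.* Let $J_0=[0,\frac{1-\kappa}2]$ and $J_1=[\frac{1+\kappa}2,1]$, so that $J_0^n\times J_1^n\subseteq\Theta_\kappa$. Choose $x^y\in J_y^n$ by Lemma 3.3. Put

$$\phi=\log(f_1/f_0),\qquad\beta=[w^k]e^\phi,\qquad h=f_1-f_0-\beta w^k.$$

The series $f'_0=f_0+\lambda\mathcal P_1h$ and $f'_1=f_1-\lambda\mathcal P_0h$ satisfy the congruences of Lemma 3.2. We show that they come from a crowd when $\lambda=c^k\rho^{2m-1}$.

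Let $A_y=h/f_y$, so that

$$A_0=e^\phi-1-\beta w^k,\qquad A_1=1-e^{-\phi}-\beta w^k.$$

By (2), $\|A_y\|_\rho\le2e^k$. Hence the coefficients of degree at most $2m$ have size at most $2e^k\rho^{-2m}$.

If $k=2m+1$, one coefficient remains. We have $[w^k]A_0=0$ and $[w^k]A_1=-2[w^k]\cosh\phi$. The series $\cosh(\phi_1w)$ has no odd terms. Also $\|\phi_1w\|_\rho\le k/2$ and $\|\phi-\phi_1w\|_\rho\le k\rho/2$, so

$$\|\cosh\phi-\cosh(\phi_1w)\|_\rho\le e^kk\rho/2.$$

For either parity, then, every coefficient of $A_y$ has size at most $ke^k\rho^{-2m}$.

For small $c$ we have $\lambda\|A_y\|_\rho\le1/2$. Every coefficient of $\log(f'_y/f_y)$ then has size at most

$$\lambda ke^k\rho^{-2m}+4\lambda^2e^{2k}\rho^{-k}\le\frac{k(ce)^k+4(ce)^{2k}}\rho\le\gamma^kn.$$

Here we used $4m-2-k\ge-1$ and $1/\rho\le n$. Lemma 3.3 supplies $\theta'\in J_0^n\times J_1^n$, and Lemma 3.2 gives $\varepsilon^*\ge c^k\rho^{2m-1}/4$. Since $k\le3(2m-1)$, the theorem follows. □

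**Remark 1.** These crowds need no liars, since every peer has both error rates below $1/2$. The construction also limits how well payments can measure quality. Reporting $s_i$ earns the same expected payment in both worlds, while its expected Brier score per task differs by $2\lambda\mathcal P_0\mathcal P_1$.

## 4 HIGHER-ORDER SURROGATE SCORING RULES

### 4.1 The mechanism

Let $S$ be a bounded strictly proper scoring rule. We replace the ground truth by a real-valued surrogate label $W$.

---

**Mechanism 1** Higher-order SSR

1. Let $\tilde G$ be the average of $U_{k,T}$ over the $K$ outside tasks.
2. Choose $\hat\theta\in\Theta_\kappa$ minimizing $\|\hat G-\tilde G\|_\rho$.
3. Define $\Lambda(h)=[w^{2m}]\big(h/\hat f_0-h/\hat f_1\big)$.
4. On an own task with report $a$ and tally $T$, pay $W\,S(a,1)+(1-W)\,S(a,0)$, where
$$W=\frac{\Lambda(U_{k-1,T})-\Lambda(\hat f_0)}{\Lambda(\hat f_1)-\Lambda(\hat f_0)}.$$

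---

The series $1/\hat f_0-1/\hat f_1$ has no constant term. So $\Lambda(h)$ depends only on the coefficients of $h$ up to degree $2m-1\le k-1$, and (1) gives

$$\mathbb E[\Lambda(U_{k-1,T})\mid y,\hat\theta]=\Lambda(f_y).\tag{3}$$

For $k=3$ we get $W=(T/2-\hat\mu_0)/(\hat\mu_1-\hat\mu_0)$. This is the SSR of Liu and Chen, averaged over the choice of reference peer.

Write $\zeta=\|G-\hat G\|_\rho$. Step 2 gives $\zeta\le2\|G-\tilde G\|_\rho$. Each ratio $\binom Tl/\binom kl$ lies in $[0,1]$, so

$$\mathbb E\zeta\le(1+\rho)^nK^{-1/2}\le e^kK^{-1/2}.\tag{4}$$

### 4.2 Bias learning with higher-order matching

The tallies do not identify the crowd. We show that they nearly identify the low-order coefficients of $f_0$ and $f_1$.

**Lemma 4.1.** *Let $\kappa n\le|\Delta|\le n$. Let $A,B$ be polynomials of degree at most $m$ with no constant term, and let $E$ be $A+Be^{\Delta w}$ truncated at degree $2m$. Then $\|A\|_\rho+\|B\|_\rho\le C^k\|E\|_\rho$.*

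**Lemma 4.2.** *Let $\rho\le1/4$ and $\theta,\hat\theta\in\Theta_\kappa$. Then $\alpha^y=\log(f_y/\hat f_y)$ satisfies $\|\alpha^y\|_\rho\le C^k(\rho^m+\zeta)$ for $y=0,1$.*

*Proof.* Write $Z(t)=\max_y\|\alpha^y\|_t$.

*Step 1: three matching equations.* This step is the argument of Liu and Chen. For $l\le3$, drawing $l$ peers with or without replacement differs by $O(1/n)$ in total variation. So

$$G_l\Big/\binom nl=\mathcal P_0\mu_0^l+\mathcal P_1\mu_1^l+O(1/n).$$

As $\binom nl\rho^l\ge1/8$, the random variables $\mu_y$ and $\hat\mu_y$ have their first three moments within $C(\zeta+1/n)$ of each other. The mean of $\mu_y$ is $\mu_0+\mathcal P_1d$, and its third central moment is $\mathcal P_0\mathcal P_1(\mathcal P_0-\mathcal P_1)d^3$. Since $|d^3-\hat d^3|\ge\frac34\kappa^2|d-\hat d|$, we obtain $|\mu_y-\hat\mu_y|\le C(\zeta+1/n)$ for both $y$. By (2),

$$Z(t)\le C(n\zeta+1)t+nt^2\qquad(t\le1/2).$$

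If $\zeta\ge\rho$, this gives $Z(\rho)\le Ck\zeta$ and we are done. Otherwise it gives $Z(\sigma)\le Ck$ at the larger radius $\sigma=\sqrt\rho$.

*Step 2: high degrees control low degrees.* Write $\log(\hat f_1/\hat f_0)=\Delta w+\psi$ with $\Delta=n\hat d$. Then $\|\psi\|_\sigma\le k$ by (2). Set

$$A=\mathcal P_0(e^{\alpha^0}-1),\qquad B=\mathcal P_1(e^{\alpha^1}-1)e^\psi.$$

Then $A+Be^{\Delta w}=(G-\hat G)/\hat f_0$, which has $\rho$-norm at most $e^k\zeta$.

By Step 1, $A$ and $B$ have $\sigma$-norm at most $C^kZ(\sigma)$. Since $\rho/\sigma=\sigma$, their parts of degree above $m$ have $\rho$-norm at most $C^k\sigma^{m+1}Z(\sigma)$. Apply Lemma 4.1 to the parts of degree at most $m$, and use $\|e^{-\psi}\|_\rho\le e^k$. This yields

$$\|e^{\alpha^y}-1\|_\rho\le\eta:=C^k\big(\zeta+\sigma^{m+1}Z(\sigma)\big).$$

If $\eta\le1/2$, taking logarithms gives $Z(\rho)\le2\eta$. Otherwise $Z(\rho)\le k\le2k\eta$.

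*Step 3: interpolation.* Cauchy–Schwarz and (2) give $Z(\sigma)^2\le Z(\rho)Z(1)\le nkZ(\rho)$. Therefore

$$Z(\rho)\le C^k\zeta+C^k\sqrt{nk\rho^{m+1}Z(\rho)}.$$

Solving for $Z(\rho)$ and using $n\rho=k/2$ proves the lemma. □

### 4.3 Accuracy of the scores

The next lemma bounds the denominator of $W$.

**Lemma 4.3.** *Let $\rho\le\kappa^2/16$, and let $\phi$ be tame with $|\phi_1|\ge\kappa n$. Then $[w^{2m}]e^\phi\ge(\kappa/4\rho)^{2m}$.*

**Theorem 4.4.** *Let $3\le k\le\kappa^2n/8$, $K\ge1$ and $\theta\in\Theta_\kappa$. In Mechanism 1 we have $|W|\le C^k$ and, for $y=0,1$,*

$$\big|\mathbb E[W\mid y]-y\big|\le C^k\big(\rho^{2m-1}+K^{-1/2}\big),\qquad\mathbb E|\hat\mu_y-\mu_y|\le C^k\big(\rho^m+K^{-1/2}\big).$$

*Proof.* With $\phi=\log(\hat f_1/\hat f_0)$, the denominator of $W$ is $[w^{2m}](e^\phi+e^{-\phi})$. By Lemma 4.3 it is at least $(\kappa/4\rho)^{2m}$. Also $|\Lambda(h)|\le2e^k\rho^{-2m}\|h\|_\rho$, and both $U_{k-1,T}$ and $\hat f_0$ have $\rho$-norm at most $e^k$. So $|W|\le C^k$.

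Condition on the outside tasks and put $h^y=f_y-\hat f_y$. By (3), the conditional bias is at most $C^k\rho^{2m}|\Lambda(h^y)|$. We bound the two terms of $\Lambda(h^y)$.

First, $h^y/\hat f_y=e^{\alpha^y}-1$, and $\alpha^y$ is tame. Separating $\alpha^y$ from its higher powers and using Lemma 4.2,

$$\rho^{2m}\big|[w^{2m}](h^y/\hat f_y)\big|\le n\rho^{2m}+e^k\|\alpha^y\|_\rho^2\le C^k(\rho^{2m-1}+\zeta^2).\tag{5}$$

Second,

$$\mathcal P_y\frac{h^y}{\hat f_{1-y}}=\frac{G-\hat G}{\hat f_{1-y}}-\mathcal P_{1-y}\frac{h^{1-y}}{\hat f_{1-y}}.$$

The first term on the right has $\rho$-norm at most $e^k\zeta$, and (5) covers the second. Since $\zeta\le2e^k$, the conditional bias is at most $C^k(\rho^{2m-1}+\zeta)$. Now apply (4).

The last bound follows from $n\rho|\hat\mu_y-\mu_y|\le\|\alpha^y\|_\rho$, Lemma 4.2 and (4). □

**Corollary 4.5.** *For all $3\le k\le n$, we have $\varepsilon^*(n,k,\kappa)\le(Ck/n)^{2m-1}$.*

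*Proof.* For $k>\kappa^2n/8$ the bound exceeds 1 once $C$ is large. Otherwise use Mechanism 1 with the Brier score. Given all his signals, the agent's expected payment on a task is a constant minus $(a-p')^2$, where

$$p'=p_i\,\mathbb E[W\mid y=1]+(1-p_i)\,\mathbb E[W\mid y=0].$$

His unique best response is the point of $[0,1]$ nearest to $p'$, which is within $\max_y|\mathbb E[W\mid y]-y|$ of $p_i$. Let $K\to\infty$. □

The error rates themselves cannot be learned as accurately when $k\ge4$. The second bound of Theorem 4.4 has the best possible order in $n$.

**Proposition 4.6.** *Fix $k\ge3$, $\kappa$ and the prior. For all large $n$, there are $\theta,\theta'\in\Theta_\kappa$ whose tallies have the same laws and for which $|\mu_0-\mu'_0|=\Omega(n^{-m})$.*

## 5 LARGE PANELS

We now take $k=n$ and let $\kappa$ vary with $n$. Let $\mathsf K(\xi)$ be the complete elliptic integral of the first kind with modulus $\xi$, and let $\mathsf K'(\xi)=\mathsf K(\sqrt{1-\xi^2})$. Define

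$$I(\kappa)=2\kappa\,\mathsf K(\xi),\qquad\text{where }\xi\in(0,1)\text{ solves }\kappa=\frac\pi{2\mathsf K'(\xi)}.$$

The ratio $I(\kappa)/\kappa$ is continuous, is at least $\pi$, and tends to $\pi$ as $\kappa\to0$.

**Theorem 5.1.** *Fix the prior and $\kappa_0<1$, and let $n\to\infty$ with $\kappa=\kappa(n)\le\kappa_0$.*

1. *If $\kappa n\to\infty$, then $\varepsilon^*(n,n,\kappa)=\exp\big(-(1+o(1))\,nI(\kappa)\big)$.*
2. *If $\kappa n$ stays bounded, then $\varepsilon^*(n,k,\kappa)$ stays bounded away from zero, uniformly in $k$.*

The function $I$ comes from comparing two domains. Every $f_x$ is zero-free on $\mathcal S=\mathbb C\setminus(-\infty,-1]$. The map $\omega(u)=4u/(1-u)^2$ takes the unit disc conformally onto $\mathcal S$, so $\mathcal S$ has conformal radius 4 at the origin.

The Jacobi function $\operatorname{sn}$ has derivative 1 at the origin. It maps $\{|\operatorname{Re}u|<\mathsf K,\ |\operatorname{Im}u|<\mathsf K'\}$ conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$, which has conformal radius 2. By scaling,

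$$\mathcal R_\kappa=\{|\operatorname{Re}u|<nI(\kappa),\ |\operatorname{Im}u|<\pi n\}\ \text{ has conformal radius }4\kappa n.\tag{6}$$

### 5.1 The lower bound

A Zolotarev function built on $\mathcal R_\kappa$ gives crowds that absorb noise exactly.

**Lemma 5.2.** *Let $\kappa'\in(0,1)$ and $M=nI(\kappa')$. Let $\nu\in(0,1)$ solve $\pi\mathsf K'(\nu^2)=4M\,\mathsf K(\nu^2)$. There are crowds $\theta,\theta'$ with $|d|\ge(1-\nu^2)\kappa'$ and, as polynomials, $f'_y=(1-\frac\nu2)f_y+\frac\nu2G$.*

These crowds have $G'=G$ and $d'=(1-\nu/2)d$. By Lemma 3.2, for every $k$,

$$\varepsilon^*(n,k,\kappa)\ge\nu/8\qquad\text{whenever }(1-\nu/2)(1-\nu^2)\kappa'\ge\kappa.\tag{7}$$

The number $\nu$ depends only on $M$. The standard expansions of $\mathsf K$ and $\mathsf K'$ at zero give $\nu=(2+o(1))e^{-M}$ as $M\to\infty$.

For the lower bound in part 1, take $\kappa'=(1+\delta)\kappa$ with a small fixed $\delta>0$. Then $\nu\to0$, so (7) applies for large $n$. Now let $\delta\to0$. The ratio $I((1+\delta)\kappa)/I(\kappa)$ tends to 1 uniformly for $\kappa\le\kappa_0$.

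For part 2, take $\kappa'=\Delta_0/n$ with a large constant $\Delta_0$. Then $M\to\pi\Delta_0$, so $\nu$ tends to a small positive constant and (7) applies again.

### 5.2 The upper bound

Fix $t\in(0,1)$. Let $\Gamma=\omega(\{|u|\le t\})$ and $M=nI(t\kappa)$. We first find a point at which one generating function is much larger than the other.

**Lemma 5.3.** *For every $\theta\in\Theta_\kappa$, there are $w\in\Gamma$ and $b\in\{0,1\}$ with $|f_b(w)|\ge e^M|f_{1-b}(w)|$.*

*Proof.* Define $\phi=\log(f_1/f_0)$ on $\mathcal S$ using principal logarithms of the factors. For a given $w$, the arguments of all factors $1+xw$ lie in $[0,\pi)$, or all lie in $(-\pi,0]$. So $|\operatorname{Im}\phi|<\pi n$.

If the claim fails, $u\mapsto\phi(\omega(tu))$ maps the closed unit disc into a compact subset of $\mathcal R_{t\kappa}$ and fixes 0. By Schwarz's lemma and (6), its derivative at 0 has modulus less than $4t\kappa n$. But this derivative is $4tnd$. □

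The same point must work for every crowd consistent with the tallies. We use the following result, as stated in [Yamanoi, 2023, Theorem 1.9].

**Theorem (Cartan, 1928).** *Consider a sequence of tuples $(F_1,\dots,F_p)$ of zero-free holomorphic functions on the unit disc with $\sum_jF_j=0$. Call a set of indices a C-class if it contains an index $a$ such that the ratios $F_j/F_a$, for $j$ in the set, are locally uniformly bounded and their sum tends to zero locally uniformly. Along some subsequence, either $\{1,\dots,p\}$ is a C-class or there are two disjoint C-classes.*

**Lemma 5.4.** *There is $\Delta_0$, depending only on $t$ and the prior, such that the following holds. If $\kappa n\ge\Delta_0$ and $\theta,\hat\theta\in\Theta_\kappa$ have $G=\hat G$, then $|f_y/\hat f_y|\le2$ on $\Gamma$ for $y=0,1$.*

*Proof.* Otherwise there is a sequence of counterexamples with $n|d|\to\infty$. Apply Cartan's theorem to $\mathcal P_0f_0$, $\mathcal P_1f_1$, $-\mathcal P_0\hat f_0$ and $-\mathcal P_1\hat f_1$, each composed with $\omega$.

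Suppose all four form a C-class. The ratios in its definition are locally bounded and zero-free, and have fixed nonzero values at 0. By the theorems of Montel and Hurwitz, they converge along a subsequence to zero-free limits. So $(f_1/f_0)\circ\omega$ converges locally uniformly, and its derivative $4nd$ at 0 is bounded. This is a contradiction.

Hence there are two disjoint C-classes. A singleton is never a C-class, so they are two pairs, and the ratio within each pair tends to $-1$. The four values at 0 are $\mathcal P_0,\mathcal P_1,-\mathcal P_0,-\mathcal P_1$. As $\mathcal P_0\ne\mathcal P_1$, each $f_y$ is paired with $\hat f_y$. Thus $f_y/\hat f_y\to1$ uniformly on $\Gamma$, again a contradiction. □

*Proof of the upper bound in Theorem 5.1.* An own task omits one random peer. Therefore $\mathbb E[(1+w)^T\mid y]=f_y^\circ(w)$, where

$$f^\circ=f-\frac wn\frac{df}{dw},\qquad\frac{f_x^\circ(w)}{f_x(w)}=\frac1n\sum_j\frac1{1+x_jw}.$$

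For $w\in\Gamma$, the summands have moduli bounded above and below. They also lie in a sector whose opening is less than $\pi$ by a fixed amount. So $|f_x^\circ/f_x|$ lies between two positive constants that depend only on $t$.

Compute $\hat\theta$ as in Mechanism 1, and take $w,b$ from Lemma 5.3 applied to $\hat\theta$. Let

$$V=\operatorname{Re}\frac{(1+w)^T}{\hat f_b^\circ(w)}.$$

Use the surrogate label $W=V$ if $b=1$, and $W=1-V$ if $b=0$.

Suppose first that $G=\hat G$. By Lemma 5.4, both $|f^\circ_{1-b}(w)|$ and $|\hat f^\circ_{1-b}(w)|$ are at most $C_te^{-M}|\hat f_b^\circ(w)|$, where $C_t$ depends only on $t$ and the prior. This bounds $\mathbb E[V\mid y=1-b]$. By linearity,

$$\mathcal P_b(f_b^\circ-\hat f_b^\circ)=-\mathcal P_{1-b}(f^\circ_{1-b}-\hat f^\circ_{1-b}),$$

which bounds $\mathbb E[V\mid y=b]-1$. After enlarging $C_t$, the bias of $W$ is at most $C_te^{-M}$.

For fixed $n$, the bias is a continuous function on the compact set of admissible $(\theta,\hat\theta,w,b)$. It is therefore bounded, and it is at most $2C_te^{-M}$ when $\zeta$ is small enough. By (4), the unconditional bias is at most $3C_te^{-M}$ for large $K$, uniformly in $\theta$.

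As in Corollary 4.5, $\varepsilon^*(n,n,\kappa)\le3C_te^{-nI(t\kappa)}$. Let $n\to\infty$ and then $t\to1$. □

## 6 SIGNAL ELICITATION

Theorem 4.5(1) of [Liu and Chen, 2018a] states that DTS makes truthful signal reporting dominant with finitely many tasks. Its proof treats crowds whose informativeness is bounded away from zero. No anonymous mechanism can drop that restriction and still prefer the truth to its reverse.

**Theorem 6.1.** *Fix peers with Bayesian informative signals ($e_{0,j}+e_{1,j}<1$), and an anonymous mechanism for signal elicitation with finite $K$ and $L$. Suppose that, for every Bayesian informative signal of agent $i$ and all strategies of the peers, truthful reporting earns at least as much in expectation as reversing every signal. Then the two strategies always earn the same.*

*Proof.* Let $q=\Pr[s_i=1]$ and $\delta=1-e_{0,i}-e_{1,i}>0$. By (1),

$$\mathbb E[s_iU_{k-1,T}]\equiv qG+H\pmod{w^k},\qquad H=\mathcal P_0\mathcal P_1\delta(f_1-f_0).$$

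There are finitely many independent tasks. So the expected truthful payment is a polynomial $\Pi(q,G,H)$ in $q$ and the nonconstant coefficients of $G$ and $H$. Reversing earns $\Pi(1-q,G,-H)$.

Take $x\in(0,1)^n$ with distinct entries. By randomizing, the peers can produce every crowd near $(x,x)$. The map from $x$ to the nonconstant coefficients of $f_x$ is a local diffeomorphism there. Hence, for any fixed $\delta>0$, the pair $(G,H)$ covers a neighborhood of $(f_x,0)$.

For each $q\in(0,1)$ there are informative signals with marginals $q$ and $1-q$. Applying the hypothesis to both gives

$$\Pi(q,G,H)\ge\Pi(1-q,G,-H)\ge\Pi(q,G,H)$$

on an open set of pairs $(G,H)$. Polynomials that agree on an open set agree everywhere. □

Dominance with this tie is attainable when agent $i$ also uses one strategy on all tasks: run the DMI mechanism [Kong, 2020] against a random vote on each task.

## 7 DISCUSSIONS AND CONCLUDING REMARKS

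*Scope.* Our lower bounds concern anonymous binary votes. They do not apply to a designer who links each peer's reports across tasks. They do apply to a designer who knows less about the prior than we assume.

*Tasks and computation.* For fixed $k\ge4$, Mechanism 1 has bounded payments, and its guarantee is $o(1/N)$ once $K\gg N^2$. We have not optimized the dependence on $K$ or the cost of computing $\hat\theta$. The upper bound in Theorem 5.1 comes with no useful bound on $K$ or on the range of payments.

*Conclusion.* The $1/N$ term of DTS is the best possible for three anonymous votes per task. A fourth vote reduces it to $N^{-3}$, and each further pair of votes gains two more powers of $N$. With the largest panels, vanishing distortion is possible exactly when $\kappa N\to\infty$.

## APPENDIX

### PROOF OF LEMMA 3.3

Let $t_1,\dots,t_k$ be the zeros of the monic Chebyshev polynomial of $J$. This polynomial takes the values $\pm2(|J|/4)^k$ alternately at $k+1$ points of $J\subseteq[0,1]$. So it keeps $k$ zeros in $J$ if its lower coefficients change by less than $2(|J|/4)^k$ in total.

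Let $x$ consist of $\ell=\lfloor n/k\rfloor\ge n/(2k)$ copies of $(t_1,\dots,t_k)$, padded with any points of $J$. Put $g=\prod_j(1+t_jw)$. We have $\|\alpha/\ell\|_1\le2k^2\gamma^k\le1$. Since $ek^2<4^k$,

$$\|ge^{\alpha/\ell}-g\|_1\le2^k\cdot2ek^2\gamma^k<2(8\gamma)^k=2(|J|/4)^k.$$

Up to sign and order, the coefficients of $g$ are those of the Chebyshev polynomial. Hence $ge^{\alpha/\ell}\equiv\prod_j(1+t'_jw)$ for some $t'_1,\dots,t'_k\in J$. Replacing every copy of $t_j$ by $t'_j$ multiplies $f_x$ by $e^\alpha$ modulo $w^{k+1}$. □

### PROOF OF LEMMA 4.1

Write $A=wA^*$, $B=wB^*$ and $E=wE^*$. The operator $D=d/dw$ has $\rho$-norm at most $k/\rho=2n$. Differentiate the congruence $A^*+B^*e^{\Delta w}\equiv E^*\pmod{w^{2m}}$ exactly $m$ times. This removes $A^*$ and gives

$$(D+\Delta)^mB^*\equiv e^{-\Delta w}D^mE^*\pmod{w^m}.$$

The left side has degree less than $m$, so its norm is at most $e^k(2n)^m\|E^*\|_\rho$. On polynomials of degree less than $m$,

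$$(D+\Delta)^{-m}=\Delta^{-m}\sum_{j<m}\binom{-m}j(D/\Delta)^j.$$

This operator has norm at most $(\kappa n)^{-m}4^m(2/\kappa)^m$. Thus $\|B\|_\rho\le e^k(16/\kappa^2)^m\|E\|_\rho$. Finally, $\|A\|_\rho\le\|E\|_\rho+e^k\|B\|_\rho$. □

### PROOF OF LEMMA 4.3

Replacing $w$ by $-w$ preserves even coefficients, so assume $\phi_1\ge\kappa n$. The coefficients $g_l$ of $e^\phi$ satisfy $g_0=1$ and

$$lg_l=\sum_{j=1}^lj\phi_jg_{l-j}.$$

We show by induction that $g_l\ge\phi_1g_{l-1}/(2l)>0$ for $1\le l\le k$. Put $\tau=2k/\phi_1\le\kappa/4$. The induction hypothesis gives $0<g_{l-j}\le\tau^{j-1}g_{l-1}$. So the terms with $j\ge2$ have total size at most $2\tau ng_{l-1}\le\phi_1g_{l-1}/2$, which proves the step.

Hence $g_{2m}\ge(\kappa n/2k)^{2m}=(\kappa/4\rho)^{2m}$. □

### PROOF OF PROPOSITION 4.6

Constants here may depend on $k$. Take $\theta$ and $\phi$ from the proof of Theorem 3.1. Pairs $A,B$ of polynomials of degree at most $m$ form a space of dimension $2m+2$. So some pair satisfies

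$$A+Be^\phi\equiv0\pmod{w^{2m+1}},\qquad\|A\|_\rho+\|B\|_\rho=1.$$

Let $a=A(0)=-B(0)$. Then

$$(A-a)+(B+a)e^{\phi_1w}\equiv a(e^{\phi_1w}-1)+B(e^{\phi_1w}-e^\phi)\pmod{w^{2m+1}}.$$

Lemma 4.1 and (2) give $1-2|a|\le C(|a|+\rho)$. So $|a|$ is bounded below for large $n$.

Put $\eta=c\rho^m$ and

$$f'_0=f_0\Big(1+\eta\mathcal P_1\frac w\rho A\Big),\qquad f'_1=f_1\Big(1+\eta\mathcal P_0\frac w\rho B\Big).$$

Since $k\le2m+1$, we have $G'\equiv G\pmod{w^{k+1}}$. For small $c$, every coefficient of $\log(f'_y/f_y)$ has size at most $\eta\rho^{-m-1}+\eta^2\rho^{-k}\le\gamma^kn$. Lemma 3.3 supplies $\theta'\in\Theta_\kappa$. Comparing linear coefficients gives $|\mu'_0-\mu_0|=2\eta\mathcal P_1|a|/k=\Omega(n^{-m})$. □

### PROOF OF LEMMA 5.2

By (6), there is a conformal map $\Phi:\mathcal S\to\mathcal R_{\kappa'}$ with $\Phi(0)=0$ and derivative $\kappa'n$ at 0. It commutes with conjugation, so it maps the upper half-plane onto the upper half of the rectangle. This map extends to a homeomorphism of the closures. The interval $(-1,\infty)$ goes to the bottom side, and $(-\infty,-1)$ goes to the other three sides.

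Take all elliptic functions with modulus $\nu^2$, and define

$$\chi(u)=\nu\operatorname{sn}\Big(\mathsf K+\frac{2\mathrm i\mathsf K}\pi(u+M)\Big).$$

Since $4M\mathsf K/\pi=\mathsf K'$, the standard identities for $\operatorname{sn}$ [Akhiezer, 1990] give the following facts.

- For real $v$, $\chi(-M+\mathrm iv)=\nu\operatorname{sn}(\mathsf K-2\mathsf Kv/\pi)$. This is real and finite, and equals $(-1)^j\nu$ at $v=j\pi$.
- $\chi(u+2M)=1/\chi(u)$, and $\chi$ is real on the lines $\operatorname{Im}u\in\pi\mathbb Z$.
- In the strip $|\operatorname{Re}u|\le M$, the zeros are $-M+\mathrm i(j-\frac12)\pi$ and the poles are $M+\mathrm i(j-\frac12)\pi$, for $j\in\mathbb Z$. All are simple.
- $\chi(0)=1$, and the derivative there has modulus $(2\mathsf K/\pi)(1-\nu^2)\ge1-\nu^2$.

The function $R=\chi\circ\Phi$ is real or infinite on the extended real line. By Schwarz reflection it extends to a rational function. It has exactly $n$ zeros and $n$ poles, all in $(-\infty,-1)$. They are simple, because $\Phi$ extends conformally across the preimages of the open sides.

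As $R(0)=1$, we can write $R=f_1/f_0$ for a crowd $\theta$. The derivative of $R$ at 0 is $nd$, so $|d|\ge(1-\nu^2)\kappa'$.

Along the preimage of the left side, $R$ passes between $\nu$ and $-\nu$ exactly $n$ times. So for real $|\tau|<\nu$, the polynomial $f_1-\tau f_0$ has $n$ zeros in $(-\infty,-1)$. Using $1/R$ and the right side, the same holds for $f_0-\tau f_1$.

Now let $\lambda=\nu/2$. The polynomial $(1-\lambda)f_y+\lambda G$ is a multiple of $f_y-\tau f_{1-y}$, where

$$|\tau|=\frac{\lambda\mathcal P_{1-y}}{1-\lambda\mathcal P_{1-y}}<\nu.$$

It has degree at most $n$, value 1 at 0, and $n$ zeros in $(-\infty,-1)$. It therefore equals $f_{x'}$ for some $x'\in(0,1)^n$. Doing this for both values of $y$ defines $\theta'$. □
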